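\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HK}{\mathrm{HK}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Geometric Mean Bound for quasi-Monte Carlo Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dick, Rudolf and Zhu bounded the error of quasi-Monte Carlo importance sampling in terms of the Hardy--Krause variation of the unnormalized density. We construct point sets for which, up to logarithmic factors, this variation can be replaced by its geometric mean with a smaller quantity, controlled by the variation of the log-density. For Boltzmann densities in dimension $d$, the dependence on the inverse temperature drops from $\beta^d$ to $\beta^{(d+1)/2}$, and no point set achieves a smaller exponent. We also find the optimal constant in the original inequality.
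\end{abstract}

{\bf Classification. Primary: 65C05; Secondary: 11K38, 62F15.}

\section{Introduction}

Let $d\ge2$, and let $\pi$ be the probability measure on $[0,1]^d$ with density $u/Z$. The bounded function $u\ge0$ can be evaluated, but $Z=Z(u)=\int u(x)\,dx>0$ is unknown. The task is to approximate
\[
S(f,u):=\frac1Z\int_{[0,1]^d}f(x)u(x)\,dx .
\]
Typical cases are Boltzmann distributions, where $u=e^{-\beta H}$ for a Hamiltonian $H$ and an inverse temperature $\beta$, and Bayesian posteriors, where $u$ is the product of likelihood and prior. We study the following method.

\begin{algo}
Quasi-Monte Carlo importance sampling:
\begin{enumerate}
\item Fix $P_n=\{x_1,\dots,x_n\}\subset[0,1)^d$, independently of $f$ and $u$.
\item Return
\[
Q_n(f,u):=\sum_{j=1}^n w_j^uf(x_j),\qquad w_j^u:=\frac{u(x_j)}{\sum_{i=1}^nu(x_i)},
\]
with the convention $w_j^u=1/n$ if $u$ vanishes on $P_n$.
\end{enumerate}
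\end{algo}

For differentiable $f$ and $u$, Dick, Rudolf and Zhu \cite[Theorem~3]{DRZ} proved
\begin{equation}\label{eq:DRZ}
|S(f,u)-Q_n(f,u)|\le4\,\frac{\|f\|_{H_1}\|u\|_D}{Z}\,D(P_n),
\end{equation}
where $D(P_n)$ is the star-discrepancy. Their norms are recalled in Section~\ref{sec:var}. With $V$ denoting the Hardy--Krause variation, they satisfy $V(f)\le\|f\|_{H_1}$ and
\[
a(u):=\frac{\|u\|_\infty+V(u)}{Z}\le\frac{\|u\|_D}{Z}.
\]
Since $D(P_n)\ge1/(2n)$, no choice of points brings the bound \eqref{eq:DRZ} below $V(f)a(u)/n$. This can be large even for simple models: if $V(H)\le1$, the variation of $u=e^{-\beta H}$ may be of order $\beta^d\|u\|_\infty$.

We therefore measure the variation before the nonlinearity is applied. Put
\begin{equation}\label{eq:W}
W(g):=\|g\|_\infty+\inf\{\operatorname{Lip}(\phi)\,V(H):\ g=\phi\circ H\},\qquad b(u):=\frac{W(u)}{Z}.
\end{equation}
The infimum is over Lipschitz functions $\phi\colon\R\to\R$ and functions $H$ of finite variation. The choice $\phi(t)=t$ shows that $b(u)\le a(u)$ always. For $u=e^{-\beta H}$, the choice $\phi(t)=\min\{e^{-\beta t},\|u\|_\infty\}$ gives
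\begin{equation}\label{eq:WBoltz}
W(u)\le(1+\beta V(H))\,\|u\|_\infty .
\end{equation}

The main result, Theorem~\ref{thm:main}, provides for each $n\ge2$ a single point set such that, for all $f$ and $u$,
\begin{equation}\label{eq:main}
|S(f,u)-Q_n(f,u)|\le C_d\,(\log n)^{\frac{6d+5}4}\,V(f)\,
\min\left\{\frac{\sqrt{a(u)b(u)}}{n},\ \sqrt{\frac{b(u)}n}\right\}.
\end{equation}
Thus $a(u)$ is replaced by the geometric mean of $a(u)$ and $b(u)$. The second term applies even if $V(u)=\infty$. Apart from the logarithm, \eqref{eq:main} is optimal in the range $b\le a\le b^d$, see Theorem~\ref{thm:lower}.

Two further results accompany this bound. For arbitrary point sets, the optimal constant in \eqref{eq:DRZ} is $2$ (Theorem~\ref{thm:two}). If the weights may be computed differently from the same values of $u$, then $a(u)$ can be replaced by $b(u)$ altogether (Theorem~\ref{thm:weights}).

In Section~\ref{sec:ex} we apply these results to the densities $u=e^{-\beta H}$ with $V(H)\le1$ and $\|u\|_\infty\le\kappa Z$. For $\kappa\ge2^{d+1}$ and $\beta\ge C_d\log\kappa$, the worst-case errors have the following orders, truncated at $1$ and up to powers of $\log n$.
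\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
$Q_n$ with $n=2^r$ Sobol' points, matching \eqref{eq:DRZ} & $\kappa\beta^d/n$\\
$Q_n$ with the best points & $\min\{\kappa\beta^{(d+1)/2}/n,\ \sqrt{\kappa\beta/n}\}$\\
the best deterministic algorithm & $\kappa\beta/n$\\
\hline
\end{tabular}
\end{center}

The gain lies in the dependence on the density, and we do not claim that the logarithmic factors are optimal. Our points also satisfy $D(P_n)\le C_d(\log n)^{d-1/2}/n$, so for fixed $u$ they retain the rate $(\log n)^d/n$ that \eqref{eq:DRZ} gives with the usual bound for the Halton sequence. They are obtained by the probabilistic method and are not explicit.

\emph{Related Literature.} For independent random points, worst-case bounds for importance sampling are due to Math\'e and Novak \cite{MN}. A Koksma--Hlawka inequality for general measures is proved in \cite{AD}. Later work on importance sampling with randomized quasi-Monte Carlo points, such as \cite{DH,HZW}, obtains convergence rates for a fixed target and allows unbounded integrands. To our knowledge, the deterministic bound \eqref{eq:DRZ} has not been improved.

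The closest work is that of Bansal and Jiang \cite{BJ}, continued in \cite{CJJ,EJJ}. For a fixed integrand, their random point sets have root mean square error at most $\sqrt{\sigma\sigma_{\HK}}/n$ up to logarithms. Here $\sigma$ is the standard deviation and $\sigma_{\HK}$ is an $L_2$ version of the variation. Such a bound does not carry over to one point set serving all densities: Proposition~\ref{prop:lower} shows that $b(u)$ in \eqref{eq:main} cannot even be replaced by $\|u\|_\infty/Z$.

We take from \cite{BJ} the use of subgaussian colorings in the classical transference principle \cite{ABN,Beck}, and from \cite{CJJ} their analysis through Haar coefficients. The star-discrepancy estimate follows Nikolov's prefix argument \cite{Nik}, and relative error bounds through repeated halving appear in \cite{HS}. What we add is a chaining estimate that makes the bound uniform over the nonconvex class $\{W\le1\}$, together with matching lower bounds.

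\section{Weighted Star-discrepancy and error bounds}

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$. The letter $C$ also denotes such constants. Let $\lambda$ be the Lebesgue measure, $\lambda(g)=\int g\,d\lambda$, and let $\mu_X(g)$ be the average of $g$ over a finite point set $X$. Put $B_y=\prod_{i}[0,y_i]$ and $e=(1,\dots,1)$.

\begin{definition}[\cite{DRZ}]
For a probability vector $w\in\R^n$, the \emph{weighted star-discrepancy} is
\[
D_\pi(w,P_n):=\sup_{y\in[0,1]^d}\Big|\sum_{j=1}^nw_j\one_{B_y}(x_j)-\pi(B_y)\Big|.
\]
The case $\pi=\lambda$, $w_j=1/n$ is $D(P_n)$.
\end{definition}

As $P_n\subset[0,1)^d$, half-open boxes give the same value. Note that $D_\pi(w,P_n)\le1$.

\subsection{Variation and integration error}\label{sec:var}

A \emph{grid} is a product $\Gamma=\Gamma_1\times\dots\times\Gamma_d$ of finite subsets of $[0,1]$ that contain $1$. On $\Gamma$, every function has a unique representation
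\begin{equation}\label{eq:rep}
g=\sum_{y\in\Gamma}c_y\one_{B_y}.
\end{equation}
Here $c_e=g(e)$, and the other coefficients are mixed differences of $g$. The Hardy--Krause variation and norm are
\[
V(g):=\sup_\Gamma\sum_{y\ne e}|c_y|,\qquad\|g\|_{\HK}:=|g(e)|+V(g).
\]
We have $\|g\|_\infty\le\|g\|_{\HK}$ and $\|\one_{B_y}\|_{\HK}=1$. Since the boxes $B_y$, $y\in\Gamma$, are closed under intersection, we also have the known inequality
\begin{equation}\label{eq:alg}
\|gh\|_{\HK}\le\|g\|_{\HK}\|h\|_{\HK}.
\end{equation}
For $g$ in the space $H_1$ of \cite{DRZ}, mixed differences are integrals of mixed derivatives, so
\begin{equation}\label{eq:H1}
V(g)\le\|g\|_{\widetilde H_1}:=\sum_{\emptyset\ne v\subseteq\{1,\dots,d\}}\int|\partial_vg(x_v;1)|\,dx_v ,
\end{equation}
where the coordinates outside $v$ are set to $1$. The norms in \eqref{eq:DRZ} are $\|f\|_{H_1}=|f(e)|+\|f\|_{\widetilde H_1}$ and $\|u\|_D=\|u\|_\infty+\sup_{z\in[0,1]^d}\|u(z_1\,\cdot,\dots,z_d\,\cdot)\|_{\widetilde H_1}$. Taking $z=e$ gives $a(u)\le\|u\|_D/Z$.

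Part (ii) of the next lemma is the Koksma--Hlawka inequality of \cite{AD,DRZ}. We include the short proof.

\begin{lemma}\label{lem:KH}
(i) Partition each coordinate axis into intervals of length at most $\delta$, and let $R$ run over the resulting cells. Then
\[
\sum_R\lambda(R)\operatorname{osc}_Rg\le d\delta\min\{V(g),W(g)\},
\]
where $\operatorname{osc}_Rg=\sup_Rg-\inf_Rg$. In particular, $g$ is Riemann integrable if $W(g)<\infty$.

(ii) If $V(f)<\infty$ and $w$ is a probability vector, then
\[
\Big|S(f,u)-\sum_{j=1}^nw_jf(x_j)\Big|\le V(f)\,D_\pi(w,P_n).
\]
\end{lemma}

\begin{proof}
(i) Pick two points in every cell and use \eqref{eq:rep} on a grid containing all of them. The function $\one_{B_y}$ can differ at the two points of $R$ only if, for some $i$, the $i$th side of $R$ contains $y_i$. Such cells have total volume at most $d\delta$. This gives the bound with $V$. The bound with $W$ follows from $\operatorname{osc}_R(\phi\circ H)\le\operatorname{Lip}(\phi)\operatorname{osc}_RH$.

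(ii) Take a grid $\Gamma\supset P_n$, and let $f_\Gamma$ be the right-hand side of \eqref{eq:rep} for $f$, regarded as a function on the whole cube. The inequality is immediate with $f_\Gamma$ in place of $f$ on the left. Now $f_\Gamma(x)$ is the value of $f$ at the point obtained by rounding $x$ up to $\Gamma$. Hence $f_\Gamma=f$ on $P_n$, and $\lambda(|f-f_\Gamma|)\to0$ by (i) as the mesh tends to zero.
\end{proof}

\subsection{Arbitrary point sets}

Put $E(g):=\mu_{P_n}(g)-\lambda(g)$. For $B=B_y$ let $t=\sum_jw_j^u\one_B(x_j)\in[0,1]$. Then $\mu_{P_n}(u\one_B)=t\mu_{P_n}(u)$, and therefore $Z(t-\pi(B))=E(u\one_B)-tE(u)$. This shows
\begin{equation}\label{eq:ratio}
D_\pi(w^u,P_n)\le\frac1Z\Big(\sup_y|E(u\one_{B_y})|+|E(u)|\Big).
\end{equation}

\begin{theorem}\label{thm:two}
For every $P_n$ and all $f,u$ of finite variation,
\[
|S(f,u)-Q_n(f,u)|\le V(f)\,\frac{u(e)+2V(u)}Z\,D(P_n)\le2\,V(f)\,a(u)\,D(P_n).
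\]
In particular, \eqref{eq:DRZ} holds with $2$ in place of $4$. It fails with every smaller constant.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:KH}(ii) for the constant density gives $|E(g)|\le V(g)D(P_n)$, and \eqref{eq:alg} gives $V(u\one_{B_y})\le u(e)+V(u)$. Insert this in \eqref{eq:ratio} and apply Lemma~\ref{lem:KH}(ii) again.

For optimality, let $s,t$ denote the first two coordinates, and fix $k\in\mathbb N$ and $0<z<z'<1$. Take $u=2+\cos(2\pi ks)$, so that $Z=2$ and $\|u\|_D=4k+3$. Let $f=f(t)$ be smooth and nonincreasing, equal to $1$ on $[0,z]$ and to $0$ on $[z',1]$. Then $\|f\|_{H_1}=1$ and $S:=S(f,u)\ge z$. Choose smooth $\alpha,\gamma\colon[0,1]\to[-1,1]$ with
\[
\alpha(0)=\alpha(1)=0,\qquad I:=\int_0^1u\alpha'\,ds=-\int_0^1u'\alpha\,ds\ge4k-1,
\]
and $\gamma(0)=0$, $\gamma=1$ on $[z,z']$, $\gamma(1)=-1$. For small $\delta>0$, the function $1+\delta\alpha'(s)\gamma'(t)$ is the density of a probability measure $\nu$ with $|\nu(B_y)-\lambda(B_y)|\le\delta$ for all $y$. Moreover $\int f\gamma'=1$ and $\int\gamma'=-1$.

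Draw the points independently from $\nu$. By the Glivenko--Cantelli theorem and the law of large numbers, almost surely $\limsup_n D(P_n)\le\delta$ and
\[
Q_n(f,u)-S\longrightarrow\frac{2S+\delta I}{2-\delta I}-S\ge\frac{(1+z)(4k-1)\delta}{2}.
\]
Any admissible constant is therefore at least $(1+z)(4k-1)/(4k+3)$. Let $z\to1$ and $k\to\infty$.
\end{proof}

\subsection{Construction of the point sets}

To go further we need more from the points than small star-discrepancy. Call a random vector $\xi$ \emph{$s$-subgaussian} if $\mathbb E\exp(\langle\xi,\theta\rangle^2/s^2)\le2$ for all unit vectors $\theta$. Then, for every $\theta$ and $t>0$,
\begin{equation}\label{eq:tail}
\mathbb P\big(|\langle\xi,\theta\rangle|>t\|\theta\|_2\big)\le2e^{-t^2/s^2}.
\end{equation}
We use two published results.
\begin{itemize}
\item[(A)] \cite[Theorem~1]{ABN}. For every Borel probability measure $\nu$ on $[0,1]^d$ and every $m\ge2$, there are $m$ points whose empirical measure differs from $\nu$ by at most $C(\log m)^{d-1/2}/m$ on each box anchored at the origin.
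\item[(B)] \cite[Theorem~1]{KRR}. For any vectors $v_1,\dots,v_T$ of Euclidean norm at most $1$, there are random signs $\epsilon_j$ such that $\sum_{j\le t}\epsilon_jv_j$ is $10$-subgaussian for every $t\le T$.
\end{itemize}

Fix $n\ge2$ and set
\[
\ell:=\log_2n,\qquad\Lambda:=\ell^{(2d+5)/4}.
\]
Let $M=2^r\in[n,2n)$. Divide the first axis into $nM$ equal intervals and each other axis into $M$ equal intervals. Let $X_0$ be the set of the $n2^{rd}$ cell midpoints. Enlarge $X_0$ to a product set $Y=Y_1\times\dots\times Y_d\subset(0,1)^d$ with $|Y_i|=M^2$, and note that $\log|Y|\lesssim\ell$. Our test functions form the class
\[
\G:=\big\{\,|g_1-g_2|\,\one_{B_y}:\ W(g_1)\le1,\ W(g_2)\le1,\ y\in[0,1]^d\big\}.
\]
They take values in $[0,2]$. If $g\ge0$ and $W(g)\le1$, then $g$ and all $g\one_{B_y}$ belong to $\G$.

\begin{lemma}\label{lem:entropy}
For $1/(2|Y|)\le\varepsilon\le1$, the class $\G$ can be partitioned into at most $\exp(C\ell^{d+1/2}/\varepsilon)$ parts such that two functions in the same part differ by at most $C\varepsilon$ on $Y$.
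\end{lemma}

\begin{proof}
Let $W(g)\le1$. After rescaling and shifting $H$, we can write $g=\phi\circ H$ with $\operatorname{Lip}(\phi)\le1$, $V(H)\le2$ and $H(e)=0$. Thus $|H|\le2$ and $|\phi(0)|\le1$. Separating the positive and negative coefficients in \eqref{eq:rep} gives
\[
H(x)=s_+\nu_+([x,e])-s_-\nu_-([x,e]),\qquad x\in Y,
\]
with $s_\pm\in[0,2]$ and probability measures $\nu_\pm$.

Let $m=\lceil2\ell^{d-1/2}/\varepsilon\rceil$, so that $\log m\lesssim\ell$. By (A), after a reflection, each $\nu_\pm$ can be replaced by the empirical measure of $m$ points with error at most $C\varepsilon$. Rounding the $i$th coordinates of these points down to $Y_i\cup\{0\}$ does not change their number in $[x,e]$ for $x\in Y$. Round $s_\pm$ to multiples of $\varepsilon$, and truncate the resulting function to $[-2,2]$. We obtain an approximation of $H$ on $Y$ with error at most $C\varepsilon$, taken from a fixed family of size
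\[
(C/\varepsilon)^2(M^2+1)^{2dm}\le\exp(C\ell^{d+1/2}/\varepsilon).
\]
The function $\phi$ is determined on $[-2,2]$ up to $C\varepsilon$ by the integers $\lfloor\phi(j\varepsilon)/\varepsilon\rfloor$, $|j|\le2/\varepsilon$. Consecutive ones differ by at most $1$, which leaves at most $e^{C/\varepsilon}$ possibilities. Apply this to $g_1$ and $g_2$, and note that there are at most $|Y|+1$ sets $B_y\cap Y$.
\end{proof}

The next lemma is the source of the geometric mean. We use Dudley's chaining method \cite{Dud} within level sets of an $\ell_1$-norm. The number of increments is then governed by $W$, and their size by $\|\theta\|_2^2\le\|\theta\|_1\|\theta\|_\infty$.

\begin{lemma}\label{lem:chain}
Let $T\colon\R^Y\to\R^p$ be linear, with $p\le|Y|$ and $\|Tg\|_\infty\le\max_Y|g|$ for all $g$. Let $\xi\in\R^p$ be $40$-subgaussian. With probability at least $3/4$,
\[
|\langle\xi,Tg\rangle|\lesssim\Lambda\sqrt{1+\|Tg\|_1}\qquad\text{for all }g\in\G .
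\]
\end{lemma}

\begin{proof}
Let $K=1+\log_2|Y|\lesssim\ell$. For $A\in\{1,2,4,\dots,2^K\}$ put $\G_A=\{g\in\G:\|Tg\|_1\le A\}$. The largest of these classes is all of $\G$.

Fix $A$. For $0\le k\le K$, intersect $\G_A$ with the partition of Lemma~\ref{lem:entropy} for $\varepsilon=2^{-k}$, and select one function from each nonempty intersection. Write $g^{(k)}\in\G_A$ for the representative of $g\in\G_A$, and set $g^{(-1)}=0$. The increments $\theta_k=T(g^{(k)}-g^{(k-1)})$ satisfy
\[
\|\theta_k\|_2^2\le\|\theta_k\|_1\|\theta_k\|_\infty\lesssim A2^{-k}.
\]
As $g$ varies, $\theta_k$ takes at most $\exp(C\ell^{d+1/2}2^k)$ values. Apply \eqref{eq:tail} with $t^2=C'\ell^{d+1/2}2^k$ for a large constant $C'$, and take a union bound over these values and over the $(K+1)^2$ pairs $(A,k)$. With probability at least $7/8$, all increments satisfy
\[
|\langle\xi,\theta_k\rangle|\lesssim\ell^{d/2+1/4}\sqrt A .
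\]
By \eqref{eq:tail} we also have $\|\xi\|_\infty\lesssim\sqrt\ell$ with probability at least $7/8$. Since $\|T(g-g^{(K)})\|_1\lesssim p2^{-K}\le1$, on both events
\[
|\langle\xi,Tg\rangle|\lesssim(K+1)\ell^{d/2+1/4}\sqrt A+\sqrt\ell\lesssim\Lambda\sqrt A,\qquad g\in\G_A.
\]
For given $g$, take the smallest $A$ with $g\in\G_A$.
\end{proof}

For a coloring $\chi\colon X\to\{-1,1\}$ write $\chi(g)=\sum_{x\in X}\chi(x)g(x)$.

\begin{lemma}\label{lem:half}
Every nonempty $X\subseteq Y$ of even cardinality has a coloring with $\sum_{x\in X}\chi(x)=0$ such that, for all $g\in\G$ and $y\in[0,1]^d$,
\[
|\chi(g)|\lesssim\Lambda\sqrt{1+|X|\mu_X(g)},\quad
|\chi(g)|\lesssim\ell^d\Lambda\sqrt{1+\|g\|_{\HK}},\quad
|\chi(\one_{B_y})|\lesssim\ell^{d-1/2}.
\]
\end{lemma}

\begin{proof}
The Haar system on the ordered set $Y_i$ consists of the constant $1$ and one function for each dyadic block of at least two consecutive elements. That function equals $1$ on the left half of the block, $-1$ on the right half and $0$ elsewhere. Put $q=2r+1\lesssim\ell$. At each point exactly $q$ of these functions are nonzero, and the indicator of an initial segment is orthogonal to all but at most $q$ of them.

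The tensor products $h_\alpha$ form an orthogonal basis of $\R^Y$. In the expansion $g=\sum_\alpha\widehat g_\alpha h_\alpha$, the coefficient $\widehat g_\alpha$ is the average of $gh_\alpha$ over the support of $h_\alpha$. Each $\one_{B_y}$ has at most $q^d$ nonzero coefficients. Together with \eqref{eq:rep}, this gives
\begin{equation}\label{eq:haar}
\|\widehat g\|_\infty\le\max_Y|g|,\qquad\|\widehat g\|_1\le q^d\|g\|_{\HK}.
\end{equation}
Let $h'_\gamma$ be the corresponding system in the last $d-1$ coordinates. The vectors
\[
v(x)=\Big((\one_{\{x=x'\}})_{x'\in X},\ q^{-d/2}(h_\alpha(x))_\alpha,\ q^{-(d-1)/2}(h'_\gamma(x))_\gamma\Big),\qquad x\in X,
\]
have norm $\sqrt3$. List $X$ as $z_1,z_2,\dots$ with nondecreasing first coordinates. Apply (B) to the vectors $(v(z_{2j-1})-v(z_{2j}))/4$, and set $\chi(z_{2j-1})=\epsilon_j$ and $\chi(z_{2j})=-\epsilon_j$. The coloring is balanced, and every sum $\sum_{j\le2t}\chi(z_j)v(z_j)$ is $40$-subgaussian. So is each of its three blocks.

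Lemma~\ref{lem:chain} for the first block of the full sum, with $Tg=g|_X$, gives the first estimate with probability at least $3/4$.

If $\xi$ is the second block of the full sum, then $\chi(g)=q^{d/2}\langle\xi,\widehat g\rangle$. Lemma~\ref{lem:chain} with $Tg=\widehat g$ and \eqref{eq:haar} give the second estimate with probability at least $3/4$.

Finally, the points with first coordinate at most $y_1$ form an initial segment of the list. Hence $\chi(\one_{B_y})$ differs by at most $1$ from $q^{(d-1)/2}\langle\xi',\theta\rangle$. Here $\xi'$ is the third block of one of the sums above, and $\theta$ is the coefficient vector of a $(d-1)$-dimensional anchored box, so $\|\theta\|_2\le q^{(d-1)/2}$. At most $(|Y|+1)^2$ such pairs occur. By \eqref{eq:tail} with $t=C\sqrt\ell$, the third estimate holds with probability at least $3/4$. The three events therefore have a common outcome.
\end{proof}

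\begin{proposition}\label{prop:points}
There is a set $P_n\subset(0,1)^d$ of $n$ points with $D(P_n)\lesssim\ell^{d-1/2}/n$ such that, for all $g\in\G$,
\begin{align}
|\mu_{P_n}(g)-\lambda(g)|&\lesssim\frac{\ell^d\Lambda}{n}\sqrt{1+\|g\|_{\HK}},\label{eq:P1}\\
\Big|\sqrt{\mu_{P_n}(g)}-\sqrt{\lambda(g)}\Big|&\le\delta_n:=\frac{C\Lambda}{\sqrt n}.\label{eq:P2}
\end{align}
\end{proposition}

\begin{proof}
The oscillation of $|g_1-g_2|\one_{B_y}\in\G$ on a cell is at most $\operatorname{osc}g_1+\operatorname{osc}g_2+2\operatorname{osc}\one_{B_y}$. Lemma~\ref{lem:KH}(i) thus gives $|\mu_{X_0}(g)-\lambda(g)|\lesssim1/n$ on $\G$, which contains every $\one_{B_y}$. So $X_0$ satisfies all three estimates.

Color $X_j$ by Lemma~\ref{lem:half}, and let $X_{j+1}$ consist of the points of color $1$. Put $N_j=|X_j|=n2^{rd-j}$ and $P_n=X_{rd}$. Then
\[
\mu_{X_{j+1}}(g)-\mu_{X_j}(g)=\chi(g)/N_j .
\]
Since $\sum_{j<rd}1/N_j\le1/n$, we obtain \eqref{eq:P1} and the bound on $D(P_n)$.

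For \eqref{eq:P2}, write $s=\mu_{X_{j+1}}(g)$ and $t=\mu_{X_j}(g)$. The first estimate of Lemma~\ref{lem:half} gives $|s-t|\le\tau\sqrt t+\tau^2$ with $\tau=C\Lambda/\sqrt{N_j}$. On the other hand, $\Delta=|\sqrt s-\sqrt t|$ satisfies
\[
|s-t|=\Delta(\sqrt s+\sqrt t)\ge\tfrac12\Delta\sqrt t+\tfrac12\Delta^2 .
\]
Hence $\Delta\le2\tau$. Summing over $j$ proves \eqref{eq:P2}.
\end{proof}

\subsection{The error bound}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and let $P_n$ be the point set of Proposition~\ref{prop:points}. For all $f$ with $V(f)<\infty$ and all unnormalized densities $u$ with $W(u)<\infty$,
\[
|S(f,u)-Q_n(f,u)|\lesssim V(f)\min\left\{\frac{\sqrt{a(u)b(u)}}{n}(\log n)^{\frac{6d+5}4},\ \sqrt{\frac{b(u)}n}\,(\log n)^{\frac{2d+5}4}\right\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:KH}(ii) it suffices to bound $D_\pi(w^u,P_n)$. Nothing changes when $u$ is multiplied by a positive constant, so assume $W(u)=1$. Then $b(u)Z=1\le a(u)Z$, and each $g=u\one_{B_y}$ belongs to $\G$. The case $y=e$ is $g=u$.

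By \eqref{eq:alg},
\[
1+\|g\|_{\HK}\le2a(u)Z=2a(u)b(u)Z^2 ,
\]
so \eqref{eq:ratio} and \eqref{eq:P1} give the first bound.

Since $\lambda(g)\le Z$, \eqref{eq:P2} implies $|E(g)|\le2\delta_n\sqrt Z+\delta_n^2$. With $\tau=\delta_n\sqrt{b(u)}$, \eqref{eq:ratio} gives $D_\pi(w^u,P_n)\le\min\{1,4\tau+2\tau^2\}\le6\tau$. This is the second bound.
\end{proof}

The same evaluations of $u$ contain enough information to remove $a(u)$ completely. The proof uses the interpolation principle of information-based complexity, see \cite{NW}. We make no claim about the cost of computing the weights.

\begin{theorem}\label{thm:weights}
For the same $P_n$, there is a rule that assigns a probability vector $w$ to the values $u(x_1),\dots,u(x_n)$ such that, for all $f$ and $u$ as in Theorem~\ref{thm:main},
\[
\Big|S(f,u)-\sum_{j=1}^nw_jf(x_j)\Big|\lesssim V(f)\,\frac{b(u)}n\,(\log n)^{d+5/2}.
\]
\end{theorem}

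\begin{proof}
Among the nonnegative functions with the given values on $P_n$, select $\tilde u$ with $W(\tilde u)$ at most twice the infimum. This is possible because the infimum is at least $\max_ju(x_j)$, and for zero data we can take $\tilde u=0$. If $Z(\tilde u)>0$, let $\tilde\pi$ be the corresponding probability measure, and let $w$ minimize $D_{\tilde\pi}(w,P_n)$ over all probability vectors. Otherwise take equal weights.

Put $\omega=2W(u)$ and $\tau=\omega\delta_n^2/Z=2b(u)\delta_n^2$, where $Z=Z(u)$. By Lemma~\ref{lem:KH}(ii) it suffices to show $D_\pi(w,P_n)\le8\tau$, and we may assume $\tau\le1/2$.

The function $|u-\tilde u|/\omega$ belongs to $\G$ and vanishes on $P_n$. So \eqref{eq:P2} gives $\lambda(|u-\tilde u|)\le\tau Z$. Consequently $Z(\tilde u)\ge Z/2$, and $|\pi(B_y)-\tilde\pi(B_y)|\le2\tau$ for all $y$.

Let $\mathcal F$ be the convex hull of the functions $\pm\one_{B_y}$. The minimax theorem on the compact simplex of probability vectors gives
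\[
D_{\tilde\pi}(w,P_n)=\sup_{F\in\mathcal F}\Big(\int F\,d\tilde\pi-\max_{P_n}F\Big).
\]
For $F\in\mathcal F$ we have $|F|\le1$ and $V(F)\le1$. Thus $g=\frac13(F-\max_{P_n}F)_+$ satisfies $W(g)\le1$ and vanishes on $P_n$. By \eqref{eq:P2}, $\lambda(g)\le\delta_n^2$. Hence
\[
D_{\tilde\pi}(w,P_n)\le3\delta_n^2\,\|\tilde u\|_\infty/Z(\tilde u)\le6\tau ,
\]
and the triangle inequality completes the proof.
\end{proof}

\section{Lower bounds}

Since $V(\one_{B_y})\le1$, Lemma~\ref{lem:KH}(ii) shows that $D_\pi(w^u,P_n)$ equals the worst-case error of $Q_n(\cdot,u)$ over $V(f)\le1$. We now construct densities for which it is large.

Let $m\ge2$ and $k\ge1$ be integers. A \emph{slab} is one of the $m$ sets $[\frac{j-1}m,\frac jm)\times[0,1]^{d-1}$. Let $A$ be a slab, and let $J=J_1\times[0,1]^{d-1}$, with $J_1$ an interval, lie in a different slab. For $1\le i\le d$ let $\eta_i$ be a $\{-1,1\}$-valued step function of the $i$th coordinate with at most $k$ sign changes. Put $\psi=\one_J\prod_i\eta_i$. For $s\in\{-1,1\}^d$ define
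\begin{equation}\label{eq:us}
u_s=\one_A+\one_J\prod_{i=1}^d\frac{3+s_i\eta_i}2+\frac1m\one_{(A\cup J)^c},
\end{equation}
and let $\pi_s$ be the corresponding probability measure.

\begin{lemma}\label{lem:test}
The densities \eqref{eq:us} satisfy
\begin{equation}\label{eq:size}
\frac{\|u_s\|_\infty}{Z(u_s)}\le2^dm,\quad V(\log u_s)\lesssim k+\log m,\quad b(u_s)\lesssim mk,\quad a(u_s)\lesssim mk^d .
\end{equation}
Let $P_n$ be any point set, let $N$ be the number of its points in $A$, and put $\varepsilon=\max_sD_{\pi_s}(w^{u_s},P_n)$. If $N=0$, then $\varepsilon\gtrsim1$. Otherwise
\[
\varepsilon\gtrsim\min\Big\{1,\ \frac1N\Big|\sum_{j=1}^n\psi(x_j)-mN\lambda(\psi)\Big|\Big\}.
\]
\end{lemma}

\begin{proof}
We have $u_s\le2^d$ and $1\le mZ(u_s)\le2^d+2$. Further, $\|\one_A\|_{\HK},\|\one_J\|_{\HK}\le2$ and $\|\eta_i\|_{\HK}\lesssim k$. By \eqref{eq:alg}, $V(u_s)\lesssim k^d$, and $G=\one_J\sum_i(1+s_i\eta_i)/2$ has $V(G)\lesssim k$. Now
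\[
\log u_s=(\log2)\,G-(\log m)\one_{(A\cup J)^c},\qquad u_s=\phi\big(G-\one_{(A\cup J)^c}\big),
\]
where $\phi$ is a $2^d$-Lipschitz function with $\phi(-1)=1/m$ and $\phi(j)=2^j$ for $0\le j\le d$. This proves \eqref{eq:size}.

Let $p_s=\pi_s(A)=1/(mZ(u_s))\ge c:=1/(2^d+2)$. Its estimate $\hat p_s=N/\sum_ju_s(x_j)$ satisfies $|\hat p_s-p_s|\le2\varepsilon$. If $\varepsilon>c/4$, there is nothing to prove. Otherwise $\hat p_s\ge c/2$, so $N>0$ and
\[
\Big|\frac1N\sum_{j=1}^nu_s(x_j)-m\lambda(u_s)\Big|=\Big|\frac1{\hat p_s}-\frac1{p_s}\Big|\le\frac{4\varepsilon}{c^2}.
\]
The claim follows from the identity $\sum_ss_1\cdots s_d\,u_s=\psi$.
\end{proof}

To choose the $\eta_i$ we use the random sign argument of Erd\H{o}s and Spencer \cite{ES}.

\begin{proposition}\label{prop:lower}
For every $P_n$ and all integers $m\ge2$ and $k\ge1$, there is a density $u$ satisfying \eqref{eq:size} with
\[
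D_\pi(w^u,P_n)\gtrsim\min\Big\{1,\ \sqrt{\frac{mk}n},\ \frac{mk^{(d+1)/2}}n\Big\}.
\]
\end{proposition}

\begin{proof}
Choose a slab $A$ containing $N\le n/m$ points. By Lemma~\ref{lem:test} we may assume $N\ge1$. Let $\nu=\min\{N,k^d/2\}$, and take $J$ of volume $\nu/(mN)$ inside another slab. Cut each side of $J$ into $k$ equal intervals. For $c\in\{1,\dots,k\}^d$ let $N_c$ be the number of points in the cell with index $c$, and put $\theta=\nu/k^d\le1/2$. If $\eta_i$ has the value $\eta_i(j)$ on the $j$th interval, then
\[
\sum_{j=1}^n\psi(x_j)-mN\lambda(\psi)=\sum_{j=1}^k\eta_1(j)T_j,\qquad
T_j=\sum_{c:\,c_1=j}(N_c-\theta)\prod_{i=2}^d\eta_i(c_i).
\]
Given $\eta_2,\dots,\eta_d$, we choose $\eta_1$ so that this equals $\sum_j|T_j|$.

Call $j$ \emph{light} if $\sum_{c:\,c_1=j}N_c\le\nu/(2k)$. If at least half of the indices are light, take $\eta_2=\dots=\eta_d=1$. Then $|T_j|\ge\nu/(2k)$ for light $j$, so $\sum_j|T_j|\ge\nu/4$.

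Otherwise take independent uniform signs $\eta_i(j)$ for $i\ge2$. Since $N_c$ is a nonnegative integer, $(N_c-\theta)^2\ge N_c/4$. Hence $\mathbb ET_j^2\ge\nu/(8k)$ whenever $j$ is not light. Bonami's lemma \cite[Section~9.1]{OD} states that a polynomial $T$ of degree $d-1$ in independent uniform signs satisfies $\mathbb ET^4\le9^{d-1}(\mathbb ET^2)^2$. By H\"older's inequality, $\mathbb E|T_j|\ge3^{1-d}(\mathbb ET_j^2)^{1/2}$. So some choice of signs gives $\sum_j|T_j|\gtrsim\sqrt{k\nu}$.

In both cases Lemma~\ref{lem:test} yields
\[
\varepsilon\gtrsim\min\Big\{1,\frac\nu N,\frac{\sqrt{k\nu}}N\Big\}\gtrsim\min\Big\{1,\sqrt{\frac kN},\frac{k^{(d+1)/2}}N\Big\},
\]
and it remains to use $N\le n/m$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $C_d$ such that, for $C_d\le b\le a\le b^d$ and every $P_n$, some density with $a(u)\le a$ and $b(u)\le b$ satisfies
\[
\sup_{V(f)\le1}|S(f,u)-Q_n(f,u)|\gtrsim\min\Big\{1,\ \frac{\sqrt{ab}}n,\ \sqrt{\frac bn}\Big\}.
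\]
\end{theorem}

\begin{proof}
Let $C\ge1$ be a constant valid in \eqref{eq:size}, and take $C_d=2C$. Put $t=(a/b)^{1/(d-1)}\in[1,b]$, $k=\max\{1,\lfloor t/(2C)\rfloor\}$ and $m=\lfloor b/(Ck)\rfloor\ge2$. Then $Cmk\le b$ and $Cmk^d\le bt^{d-1}=a$. Also $mk\gtrsim b$ and $mk^{(d+1)/2}\gtrsim bt^{(d-1)/2}=\sqrt{ab}$. Apply Proposition~\ref{prop:lower}.
\end{proof}

\section{Illustrating Examples}\label{sec:ex}

Consider the class of Boltzmann densities
\[
\mathcal U(\kappa,\beta):=\big\{u=e^{-\beta H}:\ V(H)\le1,\ \|u\|_\infty\le\kappa Z(u)\big\},\qquad\beta\ge1 .
\]
By \eqref{eq:WBoltz}, $b(u)\le2\kappa\beta$ on this class. To bound $a(u)$ we use the Fa\`a di Bruno formula, as Basu and Owen \cite{BO} do for smooth compositions.

\begin{lemma}\label{lem:faa}
For $u\in\mathcal U(\kappa,\beta)$ we have $a(u)\lesssim\kappa\beta^d$.
\end{lemma}

\begin{proof}
Fix a grid $\Gamma$, and let $c_y$ be the coefficients of $H$ in \eqref{eq:rep}. For $t\in\Gamma_i$ let $\rho_{i,t}$ be smooth and nonincreasing, equal to $1$ on $[0,t]$ and to $0$ from the next element of $\Gamma_i$ on. For $t=1$ this means $\rho_{i,1}\equiv1$. The function $\widetilde H(z)=\sum_yc_y\prod_i\rho_{i,y_i}(z_i)$ agrees with $H$ on $\Gamma$, and all its values are convex combinations of values of $H$. Hence $\tilde u=e^{-\beta\widetilde H}\le\|u\|_\infty$. For $v\ne\emptyset$,
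\[
|\partial_v\widetilde H(z)|\le F_v(z_v):=\sum_{y\ne e}|c_y|\prod_{i\in v}|\rho'_{i,y_i}(z_i)|,\qquad\int F_v(z_v)\,dz_v\le1 .
\]
The chain rule gives $|\partial_v\tilde u|\le\|u\|_\infty\sum\beta^jF_{v_1}\cdots F_{v_j}$, summed over the partitions $\{v_1,\dots,v_j\}$ of $v$. The factors depend on disjoint sets of variables, so \eqref{eq:H1} yields $V(\tilde u)\lesssim\beta^d\|u\|_\infty$. Since $\tilde u=u$ on $\Gamma$ and $\Gamma$ is arbitrary, $V(u)\lesssim\beta^d\|u\|_\infty$.
\end{proof}

Let $\mathrm{err}(P_n)$ be the supremum of $|S(f,u)-Q_n(f,u)|$ over $V(f)\le1$ and $u\in\mathcal U(\kappa,\beta)$. Let $\mathrm{err}_n$ be the infimum of the corresponding worst-case error over all deterministic algorithms that use at most $n$ values of each of $f$ and $u$, possibly chosen adaptively.

\begin{theorem}\label{thm:boltz}
Let $n\ge2$, $\kappa\ge2^{d+1}$ and $\beta\ge C_d\log\kappa$ with $C_d$ sufficiently large. Put
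\[
R_1=\min\Big\{1,\frac{\kappa\beta^d}n\Big\},\quad
R_2=\min\Big\{1,\sqrt{\frac{\kappa\beta}n},\frac{\kappa\beta^{(d+1)/2}}n\Big\},\quad
R_3=\min\Big\{1,\frac{\kappa\beta}n\Big\}.
\]
\begin{itemize}
\item[(i)] If $n$ is a power of $2$ and $P_n$ consists of the first $n$ Sobol' points, then
$R_1\lesssim\mathrm{err}(P_n)\lesssim R_1(\log n)^{d}$.
\item[(ii)] $R_2\lesssim\inf_{P_n}\mathrm{err}(P_n)\lesssim R_2(\log n)^{(6d+5)/4}$.
\item[(iii)] $R_3/\log n\lesssim\mathrm{err}_n\lesssim R_3(\log n)^{d+5/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:two}, \ref{thm:main} and \ref{thm:weights}, with $a(u)\lesssim\kappa\beta^d$ and $b(u)\lesssim\kappa\beta$. In (i) we use the standard bound $D(P_n)\lesssim(\log n)^d/n$, see \cite{DP}.

For the lower bounds, let $m$ be the largest power of $2$ not exceeding $2^{-d}\kappa$. Let $k$ be the largest power of $2$ not exceeding $c\beta$, where $c=c(d)>0$ is small. For large $C_d$ we have $m,k\ge2$, and by \eqref{eq:size} the densities \eqref{eq:us} lie in $\mathcal U(\kappa,\beta)$. Proposition~\ref{prop:lower} now proves (ii).

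In (i), the points form a group under digitwise addition modulo $2$, and their first coordinates are $0,1/n,\dots,(n-1)/n$, see \cite{DP}. If $m>n$, some slab is empty and Lemma~\ref{lem:test} applies. Otherwise let $A$ be the second slab, which contains $N=n/m$ points. Put $\nu=\min\{N,k^d/2\}$ and $J_1=[0,\nu/n)$. Since $\nu$ is a power of $2$, the set $P_n\cap J$ is a subgroup of order $\nu$. The $k^d$ products of Walsh functions
\[
z\mapsto\mathrm{wal}_{l_1}(nz_1/\nu)\prod_{i=2}^d\mathrm{wal}_{l_i}(z_i),\qquad0\le l_1,\dots,l_d<k,
\]
restrict to characters of this subgroup. It has only $\nu<k^d$ characters, so two of the restrictions coincide. The product of these two functions has the same form, with $(l_1,\dots,l_d)\ne0$. Each of its factors has fewer than $k$ sign changes on $J$. It thus defines an admissible $\psi$ with $\lambda(\psi)=0$ and $\sum_j\psi(x_j)=\nu$. Lemma~\ref{lem:test} gives $\mathrm{err}(P_n)\gtrsim\nu/N\gtrsim R_1$.

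For (iii) we use functions of the first coordinate only. Let $f=\one_{[0,1/m]}$ and $u_0=f+(1-f)/m$, and run the algorithm on $(f,u_0)$. Divide $(1/2,1]$ into $2n$ equal intervals. At least $n$ of them contain no first coordinate of a point at which $u_0$ was evaluated. Obtain $u_1$ by raising $u_0$ to $1$ on $k'=\min\{n,\lfloor\beta/(3\log m)\rfloor\}\ge1$ of these intervals.

The variations of $\log u_0$ and $\log u_1$ are at most $(2k'+1)\log m\le\beta$. So both densities lie in $\mathcal U(\kappa,\beta)$, and the algorithm returns the same value for them. However, $S(f,u_j)=1/(mZ(u_j))$, with $1\le mZ(u_0)\le2$ and $Z(u_1)-Z(u_0)\ge k'/(8n)$. Hence
\[
\mathrm{err}_n\gtrsim\min\Big\{1,\frac{mk'}n\Big\}\gtrsim\min\Big\{1,\frac{\kappa\beta}{n\log\kappa}\Big\}.
\]
For $\kappa\le n$ this is $\gtrsim R_3/\log n$. For $\kappa>n$ it is $\gtrsim1$, because $\beta\ge\log\kappa$.
\end{proof}

In particular, Sobol' points need $n\gtrsim\kappa\beta^d$ to reach a small fixed accuracy on $\mathcal U(\kappa,\beta)$. With the points of Proposition~\ref{prop:points}, the same estimator needs only $\kappa\beta$ points, up to logarithmic factors.

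\emph{A Bayesian inverse problem.} The gain also appears for a fixed smooth model. Suppose the prior is uniform and the average $G(z)=(z_1+\dots+z_d)/d$ is observed with Gaussian noise of small standard deviation $\sigma$. For the observation $1/2$ we have $u=\phi((G-1/2)/\sigma)$ with $\phi(t)=e^{-t^2/2}$. Then $Z\asymp\sigma$ and $W(u)\lesssim\sigma^{-1}$.

A mixed derivative of $u$ of order $j$ equals $(d\sigma)^{-j}\phi^{(j)}((G-1/2)/\sigma)$. Its contribution to \eqref{eq:H1} is $O(\sigma^{1-j})$, and for $j=d$ it has exactly this order. So $a(u)\lesssim\sigma^{-d}\lesssim\|u\|_D/Z$, while $b(u)\lesssim\sigma^{-2}$. For $\|f\|_{H_1}=1$, the right-hand side of \eqref{eq:DRZ} is therefore at least of order $\sigma^{-d}/n$ for every point set. Up to logarithmic factors, Theorem~\ref{thm:main} gives
\[
\min\big\{\sigma^{-(d+2)/2}n^{-1},\ \sigma^{-1}n^{-1/2}\big\},
\]
and Theorem~\ref{thm:weights} gives $\sigma^{-2}n^{-1}$.

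\begin{remark}
For Laplace noise, $\phi(t)=e^{-|t|}$, the density is not differentiable and \eqref{eq:DRZ} does not apply. We still have $b(u)\lesssim\sigma^{-2}$, so the bounds $\sigma^{-1}n^{-1/2}$ and $\sigma^{-2}n^{-1}$ remain valid up to logarithmic factors.
\end{remark}

\end{document}
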